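# A Short Proof for the Generalized Probit Ensemble: What Does an Expert's Probability Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who hears several probabilities for one event would like to forecast as well as if he had seen the evidence behind them. Lichtendahl, Grushka-Cockayne, Jose, and Winkler found the Bayesian aggregate when that evidence is jointly normal and affects the event through a generalized linear model. Why does their generalized probit ensemble take the form it does, and where do its weights come from? We answer with a short proof of their theorem. Each expert's probability reveals her least-squares estimate of the model's linear index, and the index is exactly a weighted sum of these estimates and its prior mean. The proof uses no densities, matrix calculations, or auxiliary lemma. The same reasoning settles the case in which the original weights are undefined.

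## 1. Introduction

A lender with three estimates of a borrower's chance of default must settle on one number. The estimates overlap, because they start from the same base rate and draw on related evidence. A good aggregate has to count that evidence correctly.

Averaging does not do so: Ranjan and Gneiting (2010) show that a nontrivial average of distinct calibrated forecasts is uncalibrated. The Bayesian alternative, developed by Winkler (1968), Morris (1974), and Dawid et al. (1995), is to condition on the forecasts. Satopää et al. (2015, 2016) carry this out when the event occurs as a normal variable crosses a threshold. Lichtendahl et al. (2017, Proposition 4) treat jointly normal information with a general link function and obtain explicit weights. Their aggregate, the *generalized probit ensemble*, is the one they take to data, and we regard this proposition as their main theorem. A journal version of their paper appeared in 2022. Our references and comparisons are to the arXiv text, as we have not consulted the proofs in the journal version.

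In this paper, we prove that theorem in full from two observations. First, the linear index of the model is a weighted sum of the experts' least-squares estimates of it and its prior mean. Second, each report is a known, strictly increasing function of the corresponding estimate. The reports therefore determine the index, and the decision maker has nothing left to infer.

The ingredients have a history. Describing an expert by her conditional mean of a normal variable is the device of Satopää et al. (2015, 2016). Absorbing an independent residual into the link is standard in work on omitted variables in probit models (Yatchew and Griliches 1985); Sudjianto and Burakov (2026, Section 5) give a recent application. Fan and Song (2010, Proposition 1) use the normal smoothing of a general monotone link to study one covariate at a time. The plan of inverting the reports and recombining them belongs to Lichtendahl et al., as does the theorem. Our contribution is the shorter derivation.

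Section 2 states the theorem, treats its boundary case, and compares our proof with earlier ones. Section 3, which the main proof does not need, recovers the other three propositions of Lichtendahl et al. All proofs are collected in the Appendix.

## 2. Generalized Probit Ensemble

### 2.1. Information Structure

Let $y\in\{0,1\}$ indicate the event. Expert $i$, for $i=1,\dots,k$, observes an information state $x_i$. The vector $\boldsymbol x=(x_1,\dots,x_k)$ is jointly normal, with means $\mu_i$, covariances $\sigma_{ij}$, variances $\sigma_{ii}>0$, and correlations $\rho_{ij}$. Its covariance matrix may be singular. The event depends on the states through an *index* $w$:

$$
P(y=1\mid \boldsymbol x)=F(w),\qquad w=\alpha_0+\sum_{i=1}^k\alpha_ix_i. \tag{1}
$$

Here $F$ is the cumulative distribution function (cdf) of a continuous random variable $z_0$ with support $\mathbb R$, so $F$ is strictly increasing. Lichtendahl et al. also place $z_0$ in a location-scale family, an assumption we do not use.

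Expert $i$ reports $p_i=P(y=1\mid x_i)$, and the base rate is $p_0=P(y=1)$. The *Bayesian ensemble* is $\hat p=P(y=1\mid p_1,\dots,p_k)$. It is the optimal function of the reports under every proper scoring rule, by the definition of propriety applied conditionally on the reports. Equalities between random variables are understood almost surely.

For $v\ge0$, let $G_v$ be the cdf of $z_0+\sqrt v\,x_0$, where $x_0$ is standard normal and independent of $z_0$. Conditioning on $x_0$ and using its symmetry gives

$$
G_v(u)=E[F(u+r)],\qquad r\sim N(0,v). \tag{2}
$$

As an average of translates of $F$, the function $G_v$ is strictly increasing and so can be inverted.

### 2.2. Form of the Ensemble

The index has mean $m_0=\alpha_0+\sum_i\alpha_i\mu_i$ and variance $v_0=\sum_{i,j}\alpha_i\alpha_j\sigma_{ij}$. For $i=1,\dots,k$, put

$$
\lambda_i=\frac{\sum_{j=1}^k\alpha_j\sigma_{ij}}{\sigma_{ii}},\qquad
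v_i=\sum_{j\ne i}\sum_{j'\ne i}\alpha_j\alpha_{j'}\sigma_{jj'}-\frac{\big(\sum_{j\ne i}\alpha_j\sigma_{ij}\big)^2}{\sigma_{ii}}.
$$

The number $\lambda_i$ is the slope in the regression of $w$ on $x_i$ alone.

**Proposition 1 (Generalized Probit Ensemble; Lichtendahl et al. 2017).** *The base rate and the reports are*

$$
p_0=G_{v_0}(m_0),\qquad p_i=G_{v_i}\big(m_0+\lambda_i(x_i-\mu_i)\big). \tag{3}
$$

*Whenever the weights*

$$
\beta_i=\frac{\alpha_i\sqrt{\sigma_{ii}}}{\sum_{j=1}^k\alpha_j\sqrt{\sigma_{jj}}\,\rho_{ij}}\quad(i=1,\dots,k),\qquad \beta_0=1-\sum_{i=1}^k\beta_i
$$

*are defined, the Bayesian ensemble is*

$$
\hat p=F\bigg(\beta_0G_{v_0}^{-1}(p_0)+\sum_{i=1}^k\beta_iG_{v_i}^{-1}(p_i)\bigg), \tag{4}
$$

*and it equals the full-information forecast $P(y=1\mid\boldsymbol x)$.*

The denominator of $\beta_i$ is $\lambda_i\sqrt{\sigma_{ii}}$, so

$$
\beta_i=\alpha_i/\lambda_i. \tag{5}
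$$

Accordingly, the original statement writes the slope in (3) as $\beta_i^{-1}\alpha_i$. Our form also covers $\alpha_i=0$.

Equation (5) explains the weights. An expert who sees only $x_i$ gives it the coefficient $\lambda_i$, because it also stands in for the states she cannot see. A decision maker who hears from everyone should give it the coefficient $\alpha_i$. The weight converts the first coefficient into the second.

### 2.3. Experts Who Report the Base Rate

Formula (4) has no meaning if some $\lambda_i$ is zero, a case the original statement tacitly excludes. Fan and Song (2010) meet the same condition in variable screening, where it marks a covariate that appears irrelevant when examined alone. The next result gives the ensemble in this case too.

Let $S=\{i:\lambda_i\neq0\}$. Write $u_S=m_0+\sum_{i\in S}\gamma_i(x_i-\mu_i)$ for the least-squares fit of $w$ on the states in $S$, and let $v_S=\operatorname{Var}(w-u_S)$. If the coefficients $\gamma_i$ are not unique, any choice will do.

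**Proposition 2 (Vanishing Slopes).** *Every expert outside $S$ reports $p_0$, and*

$$
\hat p=G_{v_S}\bigg(m_0+\sum_{i\in S}\frac{\gamma_i}{\lambda_i}\big(G_{v_i}^{-1}(p_i)-m_0\big)\bigg).
$$

**Example 1 (Unrevealed Information).** Let $x_1$ and $x_2$ be standard normal with correlation $-1/2$, and let $w=x_1+2x_2$. Then $\lambda_1=0$, $\lambda_2=3/2$, and $v_2=3/4$. Expert 1 always reports the base rate, although her state enters the index. Hence $\hat p=p_2=G_{3/4}(3x_2/2)$, and no aggregate of the reports reproduces $F(w)$. $\square$

### 2.4. Comparison with Existing Derivations

Lichtendahl et al. condition the partial index $\alpha_0+\sum_{j\ne i}\alpha_jx_j$ on $\alpha_ix_i$, using a three-part lemma on normal vectors. They obtain $p_i$ from a double integral and a location-scale argument, and they pass from $\alpha_ix_i$ to $x_i$ by a change of variables in Bayes' theorem. They then solve for $\alpha_ix_i$, collect the resulting constants into an intercept, and evaluate a second double integral for $p_0$.

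Our proof regresses the whole index on $x_i$ and centers every estimate at $m_0$. Equation (2) replaces both double integrals, and no change of variables arises. The common center makes the weights sum to one automatically, so there is no intercept to compute.

Satopää et al. (2015, Section 2.2.2) condition a latent normal variable first on each expert's information and then on all of it together. The second step expresses the weights through an inverse covariance matrix. To reach (4) along that route, one would introduce the general link and then solve a $k\times k$ linear system for the weights. Our proof omits the joint conditioning altogether, because the index is a linear function of the experts' estimates with coefficients that can be read off. For the same reason, it does not need a nonsingular covariance matrix.

## 3. Conjugate-Pair Bayesian Ensembles

For completeness, we turn to the sampling model of Lichtendahl et al. (2017, Section 2). Frongillo et al. (2014) study related aggregation with conjugate priors.

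Given $\theta$, observations are independent with density or mass function $a(x)b(\theta)e^{c(\theta)h(x)}$. The prior is proper and proportional to $b(\theta)^{\tau_0}e^{c(\theta)\tau_1}$. Expert $i$ sees $n_i>0$ private observations, along with $n_s\ge0$ observations shared by all the experts. Let $t_i$ and $t_s$ be the sums of $h$ over these samples, and put

$$
N=n_s+\sum_{i=1}^kn_i,\qquad T=\tau_1+t_s+\sum_{i=1}^kt_i.
$$

The event is that a new observation falls in a set $A$, and $p_i$ is its probability given expert $i$'s data. Let $F_n(t)$ be the probability of this event when $\theta$ has the conjugate distribution with hyperparameters $(\tau_0+n,t)$.

**Proposition 3 (Private and Shared Information).** *Suppose each $F_n$ is strictly monotonic, and let*

$$
L=\sum_{i=1}^kF_{n_i+n_s}^{-1}(p_i)-(k-1)F_0^{-1}(p_0).
$$

*Then $p_0=F_0(\tau_1)$, $p_i=F_{n_i+n_s}(\tau_1+t_i+t_s)$, $P(y=1\mid t_1,\dots,t_k,t_s)=F_N(T)$, and*

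$$
\hat p=E\big[F_N\big(L-(k-1)t_s\big)\,\big|\,p_1,\dots,p_k\big].
$$

*In particular, $\hat p=F_N(L)$ when $n_s=0$.*

This combines Propositions 1 and 2 of Lichtendahl et al., and our proof is a condensed form of theirs. The next result is their Proposition 3, with scalar formulas for the conditional moments in place of a matrix inverse.

**Proposition 4 (Normal/Normal Pair).** *Let the observations be $N(\theta,\sigma^2)$, with $\theta\sim N(\theta_0,\sigma_0^2)$, $A=(0,\infty)$, and $n_s>0$. Take $h(x)=x$, $\tau_0=\sigma^2/\sigma_0^2$, and $\tau_1=\tau_0\theta_0$. Then $F_n(t)=\Phi(t/\sqrt{\kappa_n})$, where $\Phi$ is the standard normal cdf and $\kappa_n=(\tau_0+n)(\tau_0+n+1)\sigma^2$. Put $q_i=\sqrt{\kappa_{n_i+n_s}}\,\Phi^{-1}(p_i)-\tau_1$ and*

$$
D=\frac1{n_s}+\sum_{i=1}^k\frac1{n_i}-\frac{(k-1)^2}{\tau_0+N},\qquad
\bar t=\frac1D\bigg(\sum_{i=1}^k\frac{q_i}{n_i}-\frac{(k-1)L}{\tau_0+N}\bigg).
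$$

*Given the reports, $t_s\sim N(\bar t,\sigma^2/D)$, and*

$$
\hat p=\Phi\bigg(\frac{L-(k-1)\bar t}{\sqrt{\kappa_N+(k-1)^2\sigma^2/D}}\bigg).
$$

## 4. Summary and Conclusions

The generalized probit ensemble follows from one simple regression per expert. The residual variance determines how her report is converted into an estimate of the index, and the slope determines her weight. When no slope vanishes, the reports reveal the index, so they are worth as much to the decision maker as the evidence behind them. When a slope vanishes, that expert reports the base rate, and any part of the index left unrevealed is absorbed into the link.

## Appendix

Apart from the basic rules of conditional expectation, the proof of Proposition 1 uses one textbook fact: affine functions of a jointly normal vector are jointly normal, and two groups of them are independent if they are uncorrelated.

### Proof of Proposition 1.

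Put $u_0=m_0$ and $u_i=m_0+\lambda_i(x_i-\mu_i)$ for $i\geq1$. By the definition of $\lambda_i$,

$$
w-u_i=\sum_{j\ne i}\alpha_j\Big[(x_j-\mu_j)-\frac{\sigma_{ij}}{\sigma_{ii}}(x_i-\mu_i)\Big].
$$

Each bracket has mean zero and is uncorrelated with $x_i$, and brackets $j$ and $j'$ have covariance $\sigma_{jj'}-\sigma_{ij}\sigma_{ij'}/\sigma_{ii}$. Hence $w-u_i$ is $N(0,v_i)$ and independent of $x_i$. Also, $w-u_0$ is $N(0,v_0)$. By (1) and (2),

$$
p_i=E[F(w)\mid x_i]=G_{v_i}(u_i),\qquad p_0=E[F(w)]=G_{v_0}(u_0),
$$

which is (3). Now (5) gives

$$
w=m_0+\sum_{i=1}^k\alpha_i(x_i-\mu_i)=u_0+\sum_{i=1}^k\beta_i(u_i-u_0)=\sum_{i=0}^k\beta_iG_{v_i}^{-1}(p_i).
$$

Thus $w$ is a function of the reports, which are themselves functions of $\boldsymbol x$. Therefore $\hat p=E[F(w)\mid p_1,\dots,p_k]=F(w)$, which is (4). $\square$

### Proof of Proposition 2.

The proof of (3) did not require $\lambda_i\ne0$. For $i\notin S$, (3) shows that $p_i$ is constant, so it equals its mean $p_0$. For $i\in S$, it gives

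$$
x_i-\mu_i=\big(G_{v_i}^{-1}(p_i)-m_0\big)/\lambda_i. \tag{6}
$$

Conditioning on the reports is thus the same as conditioning on $(x_i)_{i\in S}$. The least-squares residual $w-u_S$ has mean zero and is uncorrelated with these states, so it is $N(0,v_S)$ and independent of them. By (1) and (2), $\hat p=G_{v_S}(u_S)$. Substituting (6) into $u_S$ finishes the proof. $\square$

### Proof of Proposition 3.

Multiplying the prior by the likelihood of $n$ observations whose $h$-values sum to $t$ changes the hyperparameters to $(\tau_0+n,\tau_1+t)$. The event then has probability $F_n(\tau_1+t)$. This gives the formulas for $p_0$ and $p_i$. It also shows that the probability given all the samples is $F_N(T)$, which depends on them only through $(t_1,\dots,t_k,t_s)$.

Inverting the reports gives $L=\tau_1+\sum_i(t_i+t_s)$, so $T=L-(k-1)t_s$. Now take the expectation of $F_N(T)$ given the reports. If $n_s=0$, then $t_s=0$ and $T=L$ is known. $\square$

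### Proof of Proposition 4.

Under hyperparameters $(\tau_0+n,t)$, the parameter $\theta$ is normal with mean $t/(\tau_0+n)$ and variance $\sigma^2/(\tau_0+n)$. A new observation is normal with the same mean and variance $\kappa_n/(\tau_0+n)^2$. This gives the formula for $F_n$. By Proposition 3, $q_i=t_i+t_s$, and conditioning on the reports is conditioning on $(q_1,\dots,q_k)$.

Put $M=\tau_0+N$, and let $j$ range over $1,\dots,k,s$. The joint density of $\theta$ and the $t_j$ is proportional to $e^{-Q/(2\sigma^2)}$, where

$$
Q=\tau_0\theta^2-2\tau_1\theta+\sum_j\frac{(t_j-n_j\theta)^2}{n_j}
=M\Big(\theta-\frac TM\Big)^2+\sum_j\frac{t_j^2}{n_j}-\frac{T^2}{M}.
$$

Integrating out $\theta$ removes the first term on the right. Next substitute $t_i=q_i-t_s$, a change of variables with unit Jacobian, so that $T=L-(k-1)t_s$. What remains of $Q$ is $Dt_s^2-2D\bar t\,t_s$ plus terms free of $t_s$. Here $D>0$, because $\sum_i1/n_i\ge k^2/N$ by the Cauchy–Schwarz inequality.

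Given the reports, it follows that $t_s\sim N(\bar t,\sigma^2/D)$. Hence $T$ is conditionally normal with mean $L-(k-1)\bar t$ and variance $(k-1)^2\sigma^2/D$. Applying (2) with $z_0\sim N(0,\kappa_N)$ to $\hat p=E[F_N(T)\mid p_1,\dots,p_k]$ gives the result. $\square$
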